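# Ignorance and the Number of Sets in Probability Models of Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

A believer who starts out ignorant about $N\ge 3$ exclusive alternatives, and who orders them impartially as evidence arrives, cannot be described by one set of priors. Snow proved this, and gave a description that uses $N$ sets. The present paper shows that $N$ is the exact minimum, and that the obstacle remains when impartiality is dropped and only transitivity is asked for in its place. With fewer than $N$ sets, some alternative needs a Bayes factor of at least $(1-o(1))N$ to be ordered ahead of its negation, and this bound is asymptotically sharp. With $N$ sets, any factor above one can suffice. For comparisons between single alternatives, the best Bayes factor achievable with $m=o(N)$ sets is asymptotic to $N/(2m)+\sqrt{N+N^2/(4m^2)}$. The lower bounds hold for arbitrary sets of distributions.

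## 1. INTRODUCTION

Sets of probability distributions are a standard way to describe a believer who leaves some comparisons undecided. The set of all distributions describes ignorance well, but it does not respond to evidence with positive likelihoods. Smaller sets which retain some features of ignorance have therefore been studied (Walley, 1991), as have the limits on what they can learn (Piatti et al., 2009).

Snow (1994a) stated assumptions for ignorance which gives way to ordered belief, and showed that no single set satisfies them on $N\ge3$ atoms. He satisfied them with an *ensemble* of $N$ sets, which asserts an ordering whenever one of its sets is unanimous about it. A companion paper derives the ordering without priors (Snow, 1994b).

The same rule later appeared in decision theory (Lehrer and Teper, 2011; for sets of utilities, see Hara, Ok and Riella, 2019). There, transitivity over all acts reduces an ensemble to a single set (see Nakamura and Yanagita, 2025). Transitivity over sentences is weaker, as Snow's ensemble shows. We know of no earlier bounds on the number of sets that ignorance requires, other than Snow's two and $N$.

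The present paper first closes that gap: $N$ sets are necessary. The proof is short and, like Snow's argument, depends on an assumption of impartiality which a probabilist might reject. Our main results do without that assumption. They ask how strong the evidence must be before an initially ignorant, transitive ensemble of $m$ sets will assert an ordering.

For ordering an atom ahead of its negation, giving up even one of the $N$ sets raises the best achievable Bayes factor from one to about $N$ (Theorem 3). For ordering one atom ahead of another, we find the asymptotically exact trade-off between the number of sets and the Bayes factor whenever $m=o(N)$ (Theorem 4). The matching upper bounds come from a new family of ensembles (Theorem 2).

## 2. NOTATION AND ASSUMPTIONS

Let $\Omega$ consist of $N\ge3$ exclusive and exhaustive atoms. We identify a sentence with its set of atoms, and an atom $s$ with $\{s\}$. The negation of $s$ is $\neg s$, and the indicator vector of $S$ is $\mathbf 1_S$.

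Evidence $e$ is described by its likelihoods $L(s)=p(e\mid s)$. Only their ratios matter, so we allow $L$ to be any non-negative, non-zero vector. The absence of evidence, *nil*, corresponds to constant $L$.

**Definition.** An *ensemble* is a list $K_1,\dots,K_m$ of non-empty sets of probability distributions on $\Omega$. It asserts $S\succeq_e T$ when, for at least one $i$,

$$\sum_{s\in S}p(s)L(s)\ \ge\ \sum_{t\in T}p(t)L(t)\qquad\text{for all }p\in K_i. \tag*{[1]}$$

Thus $p(S\mid e)\ge p(T\mid e)$ for every member of $K_i$ whose posterior is defined. The sets need not be convex, closed or distinct.

We shall use three of Snow's six assumptions, under his labels.

**A1.** (Ignorance) $S\succeq_{nil}T$ only if $T\subseteq S$.

**A4.** (Impartiality) An ordering $S\succeq_eT$ between disjoint sentences persists if $S$ is replaced by any $S'$ disjoint from $T$ with $p(e\mid S')\ge p(e\mid S)$. It also persists if $T$ is replaced by any $T'$ disjoint from $S$ with $p(e\mid T')\le p(e\mid T)$.

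**A5.** (Recovery) Let $s,t$ be distinct atoms. Then $s\succeq_e t$ requires $L(s)\ge L(t)$, strictly if $L(s)>0$. Moreover, $s\succeq_e t$ holds for some evidence with $L(s),L(t)>0$.

**Definition.** An ensemble is *admissible* if it satisfies A1 and A5, and $\succeq_e$ is transitive for every $e$. Impartiality is not required.

**Definition.** For disjoint non-empty $S,T$, let $\tau(S,T)$ be the least $k\ge0$ such that $k\,p(S)\ge p(T)$ throughout some $K_i$, or $\infty$ if there is none. The *pair threshold* and the *negation threshold* of the ensemble are

$$\alpha=\max_{s\ne t}\tau(s,t),\qquad \beta=\max_s\tau(s,\neg s).$$

Their infima over admissible ensembles of $m$ sets are written $\alpha^*(N,m)$ and $\beta^*(N,m)$.

## 3. COMMENTARY ON THE ASSUMPTIONS

Snow's assumptions A3 and A6, consistency and dominance, hold for every distribution and so for every ensemble. His A2 excludes comparisons of conditional probabilities which would constrain the prior. We respect it by applying A4 only when $L$ is constant on the two sentences being interchanged.

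A *partial qualitative probability* is a transitive ordering which puts every sentence between $\emptyset$ and $\Omega$, and in which adding or removing common atoms does not affect a comparison. The last two properties follow from [1]. Admissible ensembles are therefore exactly those which yield partial qualitative probabilities and meet all of Snow's assumptions except possibly A4.

The number $\tau(S,T)$ is the Bayes factor needed for $S\succeq_eT$ when $L$ is constant on each of $S$ and $T$. A finite $\tau(S,T)$ is attained, because the eligible values of $k$ form a finite union of closed half-lines. Clearly $\alpha\le\beta$.

**Lemma 1.** A1 holds if and only if, for every $i$ and every atom $t$, some $p\in K_i$ has $p(t)>1/2$. Under A1, $\tau(s,t)>1$ for all $s\ne t$, and A5 is equivalent to $\alpha<\infty$.

**Proof.** A1 forbids $\neg t\succeq_{nil}t$, which gives the required $p$ in each set. Conversely, if $t\in T\setminus S$, such a $p$ has $p(T)>p(S)$.

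The same $p$ has $p(t)>p(s)$ for $s\ne t$. So $s\succeq_e t$ fails whenever $L(t)>0$ and $L(s)\le L(t)$. This gives $\tau(s,t)>1$ and the first part of A5. The second part of A5 says that $\tau(s,t)$ is finite. //

Snow's ensemble consists of the $N$ sets $\{p:p(s)\ge\pi\}$, $s\in\Omega$, where $0<\pi<1/2$. It satisfies all six assumptions and is transitive (Snow, 1994a, Theorems 2 and 4). Both its thresholds equal $(1-\pi)/\pi$. Hence

$$\alpha^*(N,m)=\beta^*(N,m)=1\qquad\text{for }m\ge N.$$

## 4. EVERY IMPARTIAL MODEL HAS AT LEAST N SETS

**Theorem 1.** An ensemble satisfying A1, A4 and A5 has at least $N$ sets. Thus Snow's ensemble has the least possible number.

**Proof.** Fix $s\ne t$. By Lemma 1, $1<\tau(s,t)<\infty$. Take evidence with likelihood $\tau(s,t)$ at $s$ and $1$ elsewhere. Then $s\succeq_e t$, so A4 gives $s\succeq_e\neg s$. Hence $\tau(s,\neg s)\le\tau(s,t)$, and the reverse inequality always holds. Write $k_s$ for the common value, which does not depend on $t$.

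For each $s$ choose a set throughout which $p(\neg s)\le k_s\,p(s)$. Suppose two atoms $s,u$ receive the same set, and let $t$ be a third atom. On that set $p(u)\ge1/(1+k_u)$, so

$$p(t)\ \le\ p(\neg s)-p(u)\ \le\ \Big(k_s-\frac1{1+k_u}\Big)p(s).$$

This contradicts $\tau(s,t)=k_s$. //

## 5. BLOCK ENSEMBLE REPRESENTATION

Once impartiality is dropped, one set can serve several atoms. The difficulty is to keep the assertions of different sets consistent with transitivity.

Let $m\le N$, and divide $\Omega$ into blocks $B_1,\dots,B_m$ of at most $b=\lceil N/m\rceil$ atoms each. Choose $w\ge1$, and let $q_i$ be the vector equal to $w$ on $B_i$ and to $1$ elsewhere. Its total is at most $W=N+b(w-1)$. Put $\lambda=W-1$.

In the *block ensemble*, $K_i$ consists of the normalizations of

$$q_1,\dots,q_m\qquad\text{and}\qquad q_i+\lambda\mathbf 1_v\quad(v\in\Omega).$$

Taking convex hulls would not change the orderings. The vectors $q_i+\lambda\mathbf 1_v$ generate a contamination class of the kind used in robust Bayesian analysis (Berger and Berliner, 1986). The shared vectors $q_1,\dots,q_m$ allow one of two comparisons to carry the other, much as the larger likelihood does in the lemma of Snow (1994a, section 9).

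Let $\kappa$ be the positive solution of $\kappa=N/m+N/\kappa$, that is,

$$\kappa=\frac N{2m}+\sqrt{N+\frac{N^2}{4m^2}}. \tag*{[2]}$$

**Theorem 2.** Every block ensemble is admissible. With $w=2$ it has $\beta\le N-1+\lceil N/m\rceil$. With $w=\kappa+1$ it has $\alpha\le\kappa+1$.

**Proof.** **Ignorance and recovery:** The vector $q_i+\lambda\mathbf 1_t$ puts weight at least $W$ on $t$, and at most $W-1$ on $\neg t$. So A1 holds by Lemma 1. Each $K_i$ is a finite set of strictly positive distributions, so $\alpha<\infty$ and A5 holds.

**Transitivity:** For a vector $f$, let $M(f)=\max(0,\max_v(-f(v)))$. We have $p\cdot f\ge0$ throughout $K_i$ exactly when

$$q_j\cdot f\ge0\ \text{ for all }j,\qquad q_i\cdot f\ge\lambda M(f). \tag*{[3]}$$

Suppose $S\succeq_eT\succeq_eU$. With products taken atom by atom, put

$$f=L(\mathbf 1_S-\mathbf 1_T),\qquad f'=L(\mathbf 1_T-\mathbf 1_U).$$

Each satisfies [3] for some index. A negative entry of $f+f'$ equals $-L(v)$ for some $v\in U\setminus S$. It is also an entry of $f$ if $v\in T$, and of $f'$ if $v\notin T$. Therefore $M(f+f')\le\max(M(f),M(f'))$.

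Suppose $M(f)\ge M(f')$, the other case being symmetric, and let $i$ be an index for $f$. Then $q_j\cdot(f+f')\ge0$ for all $j$, and

$$q_i\cdot(f+f')\ge q_i\cdot f\ge\lambda M(f)\ge\lambda M(f+f').$$

Thus $K_i$ asserts $S\succeq_eU$.

**Thresholds:** Let $s\in B_i$. If $w=2$, the ratio $p(\neg s)/p(s)$ is at most $W-1$ at each $q_j$, and at most $(2W-3)/2$ at each $q_i+\lambda\mathbf 1_v$. So $\beta\le W-1=N-1+b$.

For any $w$, the ratio $p(t)/p(s)$ on $K_i$ is at most $\max(w,1+\lambda/w)$. If $w=\kappa+1$, then

$$\lambda=N-1+b\kappa<N+(N/m+1)\kappa=\kappa^2+\kappa=w(w-1).$$

So $\alpha\le w$. //

## 6. WHAT TRANSITIVITY REQUIRES OF AN ENSEMBLE

Fix an admissible ensemble and an atom $t$, and let $\Omega'=\Omega\setminus\{t\}$. For a non-negative vector $x$ on $\Omega'$, define

$$\phi_i(x)=\inf_{p\in K_i,\ p(t)>0}\ \frac{\sum_{s\in\Omega'}p(s)x(s)}{p(t)},\qquad \phi(x)=\max_i\phi_i(x).$$

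If the atoms in the support $X$ of $x$ have likelihoods $x(s)$, then $X\succeq_e t$ exactly when $L(t)\le\phi(x)$. By Lemma 1, every $\phi_i$ is finite and

$$\phi(\mathbf 1_{\Omega'})<1. \tag*{[4]}$$

Each $\phi_i$ is an infimum of linear functions with non-negative coefficients. It is therefore non-decreasing, positively homogeneous, concave and superadditive. Interchanging two infima shows that it is also *right-continuous*: $\phi_i(x+cz)\to\phi_i(x)$ as $c\downarrow0$, for each $z\ge0$.

The following lemma is the only place where the lower bounds use transitivity.

**Lemma 2.** (Exchange) Let $U\subseteq\Omega'$ be non-empty, let $v\in\Omega'\setminus U$, and let $\tau(v,U)\le k<\infty$. If $x$ vanishes on $U\cup\{v\}$, then for all $c>0$,

$$\phi(x+kc\,\mathbf 1_v)\ \ge\ \phi(x+c\,\mathbf 1_U).$$

**Proof.** Let $y$ be the right side, which we may suppose positive, and let $X$ be the support of $x$. Take likelihoods equal to $x$ on $X$, to $c$ on $U$, to $kc$ at $v$, to $y$ at $t$, and to $1$ elsewhere. Then

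$$X\cup\{v\}\ \succeq_e\ X\cup U\ \succeq_e\ t.$$

The first ordering holds because $\tau(v,U)\le k$ and the terms for $X$ cancel in [1]. The second holds by the choice of $y$. Transitivity gives $X\cup\{v\}\succeq_e t$, which is the claim. //

## 7. WITH FEWER THAN N SETS, THE NEGATION THRESHOLD IS OF ORDER N

Snow (1994a, section 7) observed that one particular convex set needs a Bayes factor of at least $N-1$ to order an atom ahead of its negation. We show that nearly the same bound holds for every admissible ensemble of fewer than $N$ sets.

In this section $k=\beta$ is assumed finite, and $h=\lfloor k\rfloor+1$. Let $Z(x)$ be the set of atoms of $\Omega'$ at which $x$ vanishes, and let

$$I(x)=\{i:\phi_i(x)=\phi(x)\}.$$

**Definition.** An index $i$ *gains on* $u\in Z(x)$ *at* $x$ if $\phi_i(x+\mathbf 1_u)>\phi_i(x)$. The vector $x$ is *live* if some $i\in I(x)$ gains on some $u\in Z(x)$ at $x$.

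**Lemma 3.** Let $x$ be live. For small enough $\varepsilon>0$, the vectors $x_v=x+\varepsilon\mathbf 1_v$, $v\in Z(x)$, have these properties.

(a) $I(x_v)\subseteq I(x)$, and every $i\in I(x_v)$ gains on $v$ at $x$.

(b) If some $i\in I(x_v)$ gains at $x$ on an atom other than $v$, then $x_v$ is live.

(c) No index belongs to $I(x_v)$ for more than $h$ atoms $v$.

**Proof.** Consider a function $F(c)=\phi_i(x+c\mathbf 1_U)$, where $U\subseteq Z(x)$. It is either constant or strictly increasing near zero. Indeed, if $F(c_1)>F(0)$, right-continuity gives $0<c_0<c_1$ with $F(c_0)<F(c_1)$, and concavity then makes $F$ strictly increasing on $[0,c_0]$.

Using this and right-continuity, choose $\varepsilon\le1$ to meet the following finitely many conditions.

(i) $\phi_i(x_v)<\phi(x)$ for all $v$ and all $i\notin I(x)$.

(ii) $\phi_i(x_v)<\phi_i(x+\mathbf 1_u)$ for all $v$, whenever $i$ gains on $u$ at $x$.

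(iii) Each non-constant $F$ is strictly increasing on $[0,\varepsilon]$.

Since $x$ is live, concavity gives an atom $u\in Z(x)$ with $\phi(x+c\mathbf 1_u)>\phi(x)$ for all $0<c\le1$. For $v\ne u$, Lemma 2 gives $\phi(x_v)\ge\phi(x+(\varepsilon/k)\mathbf 1_u)$. Hence

$$\phi(x_v)>\phi(x)\qquad\text{for every }v\in Z(x). \tag*{[5]}$$

(a) The inclusion follows from (i). For $i\in I(x_v)$, we have $\phi_i(x+\mathbf 1_v)\ge\phi(x_v)>\phi_i(x)$ by [5].

(b) If $i$ gains on $u\ne v$, then $u\in Z(x_v)$. By (ii), $\phi_i(x_v+\mathbf 1_u)\ge\phi_i(x+\mathbf 1_u)>\phi_i(x_v)$.

(c) Suppose $i\in I(x_v)$ for $h+1$ atoms. Let $v$ be one of them with the least $\phi(x_v)$, and let $U$ consist of the other $h$. By concavity and [5],

$$\phi_i\big(x+(\varepsilon/h)\mathbf 1_U\big)\ \ge\ \frac1h\sum_{u\in U}\phi_i(x_u)\ \ge\ \phi(x_v)\ >\ \phi_i(x).$$

So (iii) applies to this $i$ and $U$. Since $\tau(v,U)\le k$ and $1<k<h$, Lemma 2 gives

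$$\phi(x_v)\ \ge\ \phi_i\big(x+(\varepsilon/k)\mathbf 1_U\big)\ >\ \phi_i\big(x+(\varepsilon/h)\mathbf 1_U\big)\ \ge\ \phi(x_v),$$

which is impossible. //

The next count resembles Schönheim's (1964) bound for covering designs. Define $P(h)=1$, and $P(z)=(z/h)P(z-1)$ for integers $z>h$.

**Lemma 4.** If $x$ is live and $|Z(x)|=z\ge h$, then $|I(x)|\ge\min(z,P(z))$.

**Proof.** Take the $z$ vectors $x_v$ of Lemma 3, and suppose $j$ of them are not live. By (a) and (b), the non-empty set $I(x_v)$ of each of these $j$ vectors is disjoint from every other $I(x_u)$. If each live $x_v$ has $|I(x_v)|\ge g$, then (a) and (c) give

$$|I(x)|\ \ge\ j+(z-j)\,\frac gh. \tag*{[6]}$$

Now use induction on $z$. The case $z=h$ is trivial. For $z>h$ we may take $g=\min(z-1,P(z-1))$. The right side of [6] is then at least

$$\min\Big(z,\frac{zg}h\Big)=\min\Big(z,\ \frac{z(z-1)}h,\ P(z)\Big)=\min(z,P(z)).\quad //$$

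**Theorem 3.** For $1\le m<N$,

$$N-3-\sqrt{2N\ln N}\ \le\ \beta^*(N,m)\ \le\ N-1+\lceil N/m\rceil .$$

In particular, $\beta^*(N,m)=(1+o(1))N$ as $m\to\infty$ with $m<N$, whereas $\beta^*(N,N)=1$.

**Proof.** The upper bound is in Theorem 2. Suppose an admissible ensemble has $m<N$ sets and $k=\beta\le N-3-\sqrt{2N\ln N}$.

Each atom $s$ has a set throughout which $p(\neg s)\le k\,p(s)$. Since $m<N$, two atoms $s,u$ share such a set, say $K_1$. Choose the atom $t$ of section 6 to differ from both. Then $\phi_1(\mathbf 1_s)$ and $\phi_1(\mathbf 1_u)$ are at least $1/k$. So the index $1$ gains on both $s$ and $u$ at $x=0$. This vector is live, with $|I(0)|=m$ and $|Z(0)|=N-1$.

Put $d=N-2-h$, so that $d\ge\sqrt{2N\ln N}$. Then

$$\ln P(N-2)=\sum_{l=1}^d\ln\frac{h+l}h\ \ge\ \sum_{l=1}^d\frac l{h+l}\ \ge\ \frac{d(d+1)}{2N}\ >\ \ln N.$$

Apply Lemma 3 at $x=0$. By Lemma 4, every live $x_v$ has $|I(x_v)|\ge N-2>h$. If at least one $x_v$ is live, [6] gives $m>N-1$.

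If no $x_v$ is live, the $N-1$ non-empty sets $I(x_v)$ are pairwise disjoint. For each $v$, one of $s,u$ differs from $v$, so Lemma 3(b) shows that the index $1$ lies in none of them. Again $m\ge N$. Both cases contradict $m<N$. //

For example, on 100 atoms, any admissible ensemble of 99 sets has $\beta>66$.

## 8. THE PAIR THRESHOLD AND THE SQUARE ROOT OF N

A believer may be content to order atoms against one another. A single set still needs $\alpha>N-1$, by [4] and superadditivity. Here, however, additional sets help, and block ensembles use them as well as is asymptotically possible.

In this section $k=\alpha$, so that $\phi(\mathbf 1_s)\ge1/k$ for every $s\in\Omega'$. For $V\subseteq\Omega'$ and $s\in\Omega'\setminus V$, define

$$y_s(V)=\min\{y\ge0:\ \phi(y\mathbf 1_s+\mathbf 1_V)\ge1\}.$$

This is the likelihood that $s$ needs for $\{s\}\cup V\succeq_e t$, when $t$ and the atoms of $V$ have likelihood one. The minimum exists by right-continuity, and it does not increase as $V$ grows. By [4],

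$$1<y_s(V)\le k. \tag*{[7]}$$

**Lemma 5.** Let $R$, $V$ and $\{v\}$ be disjoint subsets of $\Omega'$. For all but at most $m$ atoms $s\in R$,

$$y_s(V\cup\{v\})\le y_s(V)-1/k.$$

**Proof.** Write $y_s$ for $y_s(V)$. Label each $s\in R$ with an index $i$ for which $\phi_i(y_s\mathbf 1_s+\mathbf 1_V)\ge1$. For each label used, set aside one atom with the least value of $y$.

Let $s$ be any remaining atom, and let $u$ be the atom set aside for its label. Put $\eta=1/(ky_u)$, which lies in $(0,1)$. Concavity of their common $\phi_i$ gives

$$\phi\big((1-\eta)y_s\mathbf 1_s+(1/k)\mathbf 1_u+\mathbf 1_V\big)\ge1.$$

By Lemma 2, the inequality persists when $(1/k)\mathbf 1_u$ is replaced by $\mathbf 1_v$. Since $y_u\le y_s$,

$$y_s(V\cup\{v\})\le(1-\eta)y_s=y_s-\frac{y_s}{ky_u}\le y_s-\frac1k.\quad //$$

**Theorem 4.** Let $n=N-1$, let $m<n$, and put $\delta=(m/n)^{1/3}$. Every admissible ensemble of $m$ sets satisfies

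$$\alpha\ >\ (1-\delta)^2\left[\frac nm\Big(1-\frac1\alpha\Big)+\frac n\alpha\right]. \tag*{[8]}$$

Consequently, as $N\to\infty$ with $m=o(N)$,

$$\alpha^*(N,m)=(1+o(1))\left(\frac N{2m}+\sqrt{N+\frac{N^2}{4m^2}}\right).$$

**Proof.** Label each $s\in\Omega'$ with an index $i$ for which $\phi_i(\mathbf 1_s)\ge1/k$. Put $g=\lceil(1-\delta)n/m\rceil$.

Remove groups of $g$ equally labeled atoms, one group at a time, until more than $\delta n$ atoms have been removed. This is possible because at least $(1-\delta)n$ atoms remain before each removal. The number $\ell$ of atoms left at the end satisfies $\ell\ge(1-\delta)n-g$.

From each group, put $\lceil\delta g\rceil$ atoms into a set $R$, and the other $a=g-\lceil\delta g\rceil$ into a set $V_0$. Writing $r=|R|$, we have

$$r>\delta^2n,\qquad m/r<\delta,\qquad a+1>(1-\delta)g.$$

Each $s\in R$ shares its label with at least $a$ atoms of $V_0$. By superadditivity,

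$$\phi(y\mathbf 1_s+\mathbf 1_{V_0})\ge(y+a)/k\qquad\text{for all }y\ge0.$$

Taking $y=1$ and using [4] shows that $k>a+1$. Taking $y=k-a$ then shows that $y_s(V_0)\le k-a$.

Now add the $\ell$ leftover atoms to $V_0$, one at a time. By Lemma 5, each addition lowers $\sum_{s\in R}y_s$ by at least $(r-m)/k$. By [7], the final sum still exceeds $r$. So

$$r<r(k-a)-\ell(r-m)/k.$$

Dividing by $r$ and rearranging gives

$$k\ >\ a+1+\frac{(1-\delta)\ell}k\ \ge\ (1-\delta)\left[g\Big(1-\frac1k\Big)+\frac{(1-\delta)n}k\right].$$

Since $k>1$ and $g\ge(1-\delta)n/m$, this proves [8]. Dropping the first term in the bracket of [8] also gives

$$\alpha>(1-\delta)\sqrt n. \tag*{[9]}$$

If $m=o(N)$, then $\delta\to0$. By [9], $1/\alpha\to0$ uniformly over admissible ensembles, so [8] becomes

$$\alpha\ge(1-o(1))(N/m+N/\alpha).$$

Let $\kappa$ be as in [2]. If $\alpha\le\kappa$, then $N/m+N/\alpha\ge\kappa$. So in every case $\alpha\ge(1-o(1))\kappa$. Theorem 2 supplies the upper bound $\kappa+1$. //

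**Corollary.** Fix $\gamma>0$, and let $\mu$ be the least number of sets in an admissible ensemble with $\alpha\le\gamma\sqrt N$. As $N\to\infty$,

$$\mu=\Big(\frac\gamma{\gamma^2-1}+o(1)\Big)\sqrt N\quad\text{if }\gamma>1,\qquad\quad \mu\ge\big((1-\gamma)^3-o(1)\big)N\quad\text{if }\gamma<1.$$

**Proof.** If $m/\sqrt N\to\theta>0$, Theorem 4 gives

$$\frac{\alpha^*(N,m)}{\sqrt N}\to\frac1{2\theta}+\sqrt{1+\frac1{4\theta^2}}.$$

The limit is strictly decreasing in $\theta$, and for $\gamma>1$ it equals $\gamma$ at $\theta=\gamma/(\gamma^2-1)$. Since $\alpha^*(N,m)$ is non-increasing in $m$, the first claim follows. For the second, either $\mu\ge n$, or [9] gives $(\mu/n)^{1/3}>1-\gamma\sqrt{N/n}$. //

## 9. A NOTE ON TRANSITIVITY

Ignorance alone does not produce the lower bounds of Theorems 3 and 4. With the blocks of section 5, let

$$K_i=\{p:\ p(s)\ge1/(2b+1)\text{ for all }s\in B_i\}.$$

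The constraints commit less than half of the probability, so Lemma 1 gives A1. Also $\beta\le2b$, so A5 holds. With blocks of at most two atoms, $\lceil N/2\rceil$ sets thus achieve $\alpha\le\beta\le4$ for every $N$. By Theorem 3, these ensembles are intransitive when $N$ is large.

## 10. CONCLUSIONS

An impartial ensemble which begins in ignorance and learns from evidence needs as many sets as there are atoms. Dropping impartiality does not reduce that number, so long as the orderings are transitive and a Bayes factor appreciably below $N$ is to put an atom ahead of its negation.

Savings are possible when only atoms are compared. The number of sets required is of order $N$ when the permitted Bayes factor is a fixed fraction below $\sqrt N$, and of order $\sqrt N$ when it is a fixed fraction above.

Two finer questions remain open. For fixed $m$, Theorem 3 locates $\beta^*(N,m)/N$ only between $1-o(1)$ and $1+1/m$. And Theorem 4 does not give the exact asymptotics of $\alpha^*(N,m)$ when $m<N$ is comparable to $N$.
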